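# Serving Every Conforming Device in Federated Learning: Optimal Menus of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs a federated system to give every test device a model that is $\varepsilon$-optimal for that device's own distribution. Test devices are arbitrary mixtures of the population with conformity at least $\theta$. The cost is governed by $\kappa=\varepsilon^{-2}\log(1/\theta)$, whatever the dimension and the population size. For convex Lipschitz losses, $e^{\Theta(\kappa)}$ models are necessary and sufficient, even if they may be merged linearly, and learning them takes $\Theta(\kappa/(\theta\varepsilon))$ training devices. With smooth convex losses, a test device can be led to a suitable model by $\Theta(\kappa)$ one-bit answers, using device filtering and secure aggregation. For smooth non-convex losses, $e^{O(\kappa)}$ models still provide every such device with an $\varepsilon$-stationary point.

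## 1 Introduction

A federated system [3] trains on many devices and then deploys to devices it has not seen. Their data differ, so a model fitted to the population can suit some of them badly.

Laguel, Pillutla, Malick and Harchaoui [1] addressed this with the $\Delta$-FL framework. They describe a test device as a mixture of training devices, and measure its closeness to the population by a number $\theta$, its *conformity*. The server keeps a few models, each minimizing a superquantile of the losses, and each test device picks one.

This protects the worst device at each level of conformity. However, two devices with equal conformity may need opposite models, and both may then be far from what they could achieve. The aim behind [1], to help unusual users at no cost to typical ones, leads to a stronger question:

> Can a server hold a bounded menu of models in which every device of conformity at least $\theta$ finds one that is nearly optimal for itself?

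The usual arguments give no such bound. A cover of the mixture weights is exponential in the number $N$ of devices [8]. A cover of the models is exponential in the dimension $d$. Running stochastic gradient descent on every short sequence of devices gives $N^{O(1/\varepsilon^2)}$ models. Uniform convergence, the standard way to replace $N$ by a sample size, fails for convex losses in high dimension [17, 18].

**Contributions.** We answer the question positively and determine the worst-case costs, in terms of $\kappa=\varepsilon^{-2}\log(1/\theta)$.

(a) *Number of Models.* For convex Lipschitz losses, the smallest menu has $e^{\Theta(\kappa)}$ models. Allowing linear combinations of models does not change the order of the exponent. The upper bound extends to stationary points of smooth non-convex losses, with no dependence on the smoothness constant.

(b) *Number of Training Devices.* For convex losses, a menu of size $e^{O(\kappa)}$ can be learned from $O(\log(1/\theta)/(\theta\varepsilon^3))$ sampled devices. No menu of dimension-independent size can be learned from fewer, up to a constant. Serving one mixture fixed in advance takes only $O(1/(\theta\varepsilon^2))$ devices, so serving all of them is strictly harder.

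(c) *Tuning at Test Time.* For smooth convex losses, the server can find a suitable model without storing a menu. It asks the test device $O(\kappa)$ yes-or-no questions, each answered with two loss evaluations. No protocol can use fewer bits, up to a constant. The same protocol finds stationary points of non-convex losses.

**Outline.** Section 2 gives the setting and Section 3 defines menus. Section 4 presents the algorithms and their guarantees, and Section 5 the matching lower bounds. Section 6 discusses related work. All proofs are in the appendices.

## 2 Problem Setting

The population has $N$ devices, where $N$ is arbitrarily large. Device $k$ has weight $\alpha_k>0$, with $\sum_k\alpha_k=1$, and a $B$-Lipschitz loss $F_k:\mathbb R^d\to\mathbb R$. Models lie in a nonempty closed convex set $W$, with Euclidean projection $\Pi_W$. We use two sets of assumptions.

- *Convex setting.* Each $F_k$ is convex, and $W$ lies in the ball of radius $R$ about the origin. We write $\nabla F_k$ for a fixed choice of subgradient.
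- *Smooth setting.* Each $F_k$ has an $L$-Lipschitz gradient, where $L>0$, and is bounded below on $W$.

We rescale so that $B=1$, and $R=1$ in the convex setting. Throughout, $\theta\in(0,1/2]$, $\varepsilon\in(0,1]$ and $\kappa=\varepsilon^{-2}\log(1/\theta)$. Asymptotic notation hides universal constants only.

**Test Devices and Conformity.** Following [1], a test device is a probability vector $\pi$ on $[N]$. Its loss is $F_\pi=\sum_k\pi_kF_k$ and its conformity is $\min_k\alpha_k/\pi_k$. The devices with conformity at least $\theta$ form the set
$$\mathcal P_\theta=\{\pi:\ \pi_k\le\alpha_k/\theta\ \text{ for all }k\}.$$

**Interpretation.** The set $\mathcal P_\theta$ contains every subpopulation of weight at least $\theta$. A guarantee over all of it therefore covers groups that are singled out after training.

Our proofs treat $k$ as an arbitrary index. If $k$ ranges over the examples of a finite data space, the results apply to any test distribution whose density relative to the pooled distribution is at most $1/\theta$.

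**Superquantile.** For values $X_1,\dots,X_N$, the quantity $\max_{\pi\in\mathcal P_\theta}\sum_k\pi_kX_k$ is their superquantile [5], the mean of their upper $\theta$-tail under $\alpha$. The $\Delta$-FL model at level $\theta$ minimizes $F^{(\theta)}(w)=\max_{\pi\in\mathcal P_\theta}F_\pi(w)$.

## 3 Menus of Models

In the convex setting, we compare two models through the superquantile of their loss *differences*:
$$D_\theta(v,u)=\max_{\pi\in\mathcal P_\theta}\,[F_\pi(v)-F_\pi(u)].$$
This quantity is not symmetric. It satisfies the triangle inequality and $D_\theta(v,u)\le\|v-u\|$.

**Definition 1.** A model $v\in W$ *serves* $\pi$ if $F_\pi(v)\le\min_WF_\pi+\varepsilon$. A set $\mathcal M\subseteq W$ is a *menu* if every $\pi\in\mathcal P_\theta$ is served by some member of $\mathcal M$. It is *$\varepsilon$-dominating* if for every $u\in W$ there is $v\in\mathcal M$ with $D_\theta(v,u)\le\varepsilon$.

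Our construction gives dominating sets, while our lower bounds hold for all menus.

**Property 2.** *Let $\mathcal M$ be $\varepsilon$-dominating. Then:*

*(a) $\mathcal M$ is a menu.*

*(b) $\mathcal M$ contains an $\varepsilon$-minimizer of $F^{(\theta')}$ for every $\theta'\in[\theta,1]$.*

*(c) For every $u\in W$, some $v\in\mathcal M$ satisfies $F_k(v)\le F_k(u)+\varepsilon$ outside a set of devices of weight less than $\theta$.*

Part (c) covers percentiles, by which the experiments of [1] measure performance and which are not convex objectives. The $(\beta-\theta)$-quantile of the losses of $v$ is at most $\varepsilon$ above the $\beta$-quantile of those of $u$, for every $\beta>\theta$.

**Illustration.** Let $W$ be the unit ball of $\mathbb R^\ell$, and take $2\ell$ equally weighted devices with losses $\pm w_1,\dots,\pm w_\ell$. At every level below $1$, the $\Delta$-FL model is $w=0$.

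Choosing one sign per coordinate gives $2^\ell$ mixtures of conformity $1/2$. Each can gain $\ell^{-1/2}$ over $w=0$ by moving in its own direction. Thus the number of models needed grows exponentially in $\ell$ until $\ell$ is of order $\varepsilon^{-2}$. Beyond that point, the gain falls below $\varepsilon$. Theorem 3 shows that the growth stops at this order for all convex losses.

## 4 Algorithms and Convergence

**Learning a Menu.** The server samples devices $k_1,\dots,k_n$ independently from $\alpha$ and runs the subgradient method along many subsequences of the sample.

Fix $\zeta\in(0,1)$ and $H>0$. A *level* is an integer $j\ge0$ with $2^j\zeta<1$. Put
$$\gamma_j=2^j\zeta,\qquad \tau_j=\max\{4^{-j},\zeta\},\qquad n=\Big\lceil\frac2\theta\Big(\frac1{\zeta^2}+\frac H\zeta\Big)\Big\rceil .$$
A *schedule* is a finite, possibly empty, sequence of pairs $(j_t,a_t)$. The level $j_t$ sets the step size, and the integer $a_t\ge1$ says how far to advance in the sample. A schedule is *admissible* if
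$$\sum_t4^{j_t}\le\zeta^{-2},\qquad \sum_ta_t\le n,\qquad \theta\sum_t\tau_{j_t}a_t\le2\zeta^{-2}+2H. \tag{1}$$

> **Algorithm 1: Menu construction**
>
> For each admissible schedule:
>
> 1. Set $v\leftarrow\Pi_W(0)$ and $i\leftarrow0$.
> 2. For each pair $(j,a)$ in order, set $i\leftarrow i+a$ and $v\leftarrow\Pi_W(v-\gamma_j\nabla F_{k_i}(v))$.
> 3. Add $v$ to the output.

**Theorem 3.** *Consider the convex setting.*

*(a) There is an $\varepsilon$-dominating set of at most $(30/\theta)^{208/\varepsilon^2}$ models.*

*(b) Let $\delta\in(0,1)$, $\zeta=\varepsilon/10$ and $H=832\,\varepsilon^{-2}\log(30/\theta)+\log(2/\delta)$. Algorithm 1 uses*
$$n=O\Big(\frac{\log(1/\theta)}{\theta\varepsilon^3}+\frac{\log(1/\delta)}{\theta\varepsilon}\Big)$$
*devices and returns at most $e^{O(\kappa)}/\delta^2$ models. With probability at least $1-\delta$, they form an $\varepsilon$-dominating set.*

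The proof is in Appendix A. We first show that the output dominates any one fixed model with high probability. Independent runs then turn an $\varepsilon$-dominating set of size $M$ into a $2\varepsilon$-dominating set of size $e^{O(\kappa)}(1+\log M)$. Iterating this step from a very fine accuracy removes the dimension.

**Tuning with One-Bit Answers.** We now work in the smooth setting, with a test device $\pi\in\mathcal P_\theta$ unknown to the server. As in $\Delta$-FL, each round samples a cohort, filters it, and aggregates securely [4]. The filter is learned from the test device's answers, so that the devices which pass it reproduce that device's gradient.

Let $\sigma(x)=1/(1+e^{-x})$ and $G_k(w)=(\nabla F_k(w),1)\in\mathbb R^{d+1}$. The extra coordinate controls the total weight passing the filter. Set
$$\eta=\varepsilon/40,\qquad m=\lceil2/(\theta\eta^2)\rceil,\qquad h=\eta/(Ld).$$

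> **Algorithm 2: One-bit tuning**
>
> For $t=0,\dots,T-1$:
>
> 1. The server chooses $w_t$ and samples $m$ devices independently from $\alpha$.
> 2. Each sampled device $k$ independently passes the filter with probability $p_{k,t}=\sigma(U_{k,t})$, where
> $$U_{k,t}=\sigma^{-1}(\theta)+\eta\sum_{s<t}b_s\langle z_s,G_k(w_s)\rangle .$$
> 3. Secure aggregation returns $\widetilde G_t$, the sum of $G_k(w_t)/(\theta m)$ over the devices that passed.
> 4. The server draws a standard Gaussian $z_t=(z_t',z_t'')\in\mathbb R^d\times\mathbb R$. The test device answers $b_t=1$ if
> $$F_\pi(w_t+hz_t')-F_\pi(w_t)\ge h\big(\langle z_t,\widetilde G_t\rangle-z_t''\big),$$
> and $b_t=-1$ otherwise.
> 5. The server sets $g_t$ to the projection of the first $d$ coordinates of $\widetilde G_t$ onto the unit ball.

**Theorem 4.** *Consider the smooth setting, and let $\pi\in\mathcal P_\theta$ and $T\ge\eta^{-2}\log(e/\theta)$.*

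*(a) For any rule that chooses $w_t$ from the preceding rounds,*
$$\frac1T\sum_{t<T}\mathbb E\|g_t-\nabla F_\pi(w_t)\|\le18\eta .$$

*(b) Suppose the convex setting also holds. Take $w_0=\Pi_W(0)$ and $w_{t+1}=\Pi_W(w_t-\eta g_t)$. Then $\bar w=\frac1T\sum_{t<T}w_t$ satisfies $\mathbb EF_\pi(\bar w)\le\min_WF_\pi+\varepsilon$.*

*(c) Suppose $W=\mathbb R^d$ and, in addition, $T\ge\eta^{-2}L(F_\pi(w_0)-\inf F_\pi)$. Take $w_{t+1}=w_t-(\eta/L)g_t/\|g_t\|$, with no move if $g_t=0$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla F_\pi(w_t)\|\le\varepsilon$.*

By Markov's inequality, part (b) at accuracy $\varepsilon/2$ serves $\pi$ with probability at least $1/2$, using $O(\kappa)$ bits.

**Non-convex Menus.** Without convexity, we measure a model by
$$\Gamma_\pi(w)=\operatorname{dist}(-\nabla F_\pi(w),N_W(w)),$$
where $N_W$ is the normal cone. For $W=\mathbb R^d$ this is the norm of the gradient.

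**Theorem 5.** *In the smooth setting, there is a set $\mathcal M\subseteq W$ of at most $e^{O(\kappa)}$ models such that $\min_{w\in\mathcal M}\Gamma_\pi(w)\le\varepsilon$ for all $\pi\in\mathcal P_\theta$.*

This size does not depend on $d$, $N$, $L$ or the range of the losses. Theorems 4 and 5 are proved in Appendix B.

**Practical Implementation.** In Algorithm 2, training devices keep no state, since each can compute its score from the history $(w_s,z_s,b_s)_{s<t}$. The test device never computes a gradient. If the per-example losses are $1$-Lipschitz and $L$-smooth, it may replace $F_\pi$ in each round by its loss on $\lceil4/\eta^2\rceil$ fresh examples.

Algorithm 1 is an information-theoretic construction. Its output is exponentially large, and it uses the gradients of individual devices.

## 5 Lower Bounds

**Theorem 6.** *There is a universal $c>0$ such that the following holds for $\theta\le1/2$ and $\varepsilon\le10^{-4}$. Every population below satisfies both the convex setting and the smooth setting with $L=2$.*

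*(a) Models and bits. There is a population in dimension $O(1/(\theta\varepsilon^2))$ for which every menu has at least $e^{c\kappa}$ models. On this population, suppose a protocol lets the server output a serving model with probability at least $1/2$ for each $\pi\in\mathcal P_\theta$. Then the test device sends at least $c\kappa$ bits in the worst case, even if the server knows the population.*

*(b) Merging. For every $d\ge1/(\theta\varepsilon^2)$, there is a population in dimension $d$ for which every linear subspace containing a menu has dimension at least $\frac18\min\{d,e^{c\kappa}\}$.*

*(c) Training devices. Let $M\ge1$. Suppose a randomized learner receives the complete loss functions of*
$$n\le c\,\frac{\log(1/\theta)}{\theta\varepsilon^3}$$
*devices sampled from $\alpha$, and outputs at most $M$ models. Then there is a population in dimension $O(1/(\theta\varepsilon^2)+\log M)$ on which its output is a menu with probability less than $1/2$.*

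These bounds match Theorems 3 and 4(b). They also match Theorem 5, because for these populations $\Gamma_\pi(w)\le\varepsilon/2$ implies that $w$ serves $\pi$.

The proof is in Appendix C. The population has $e^{c\kappa}$ mixtures, each of which needs its own hidden direction. Only a fraction of order $\theta\varepsilon$ of the devices reveals any given direction. Seeing all the directions is then a coupon-collecting problem, which takes order $\kappa/(\theta\varepsilon)$ draws.

## 6 Related Work

Conformity, device filtering and the choice among several global models come from [1]. The later version [2] lets a device choose by its local loss. Subsequent work studied the cost of minimizing one superquantile objective, in gradient evaluations [6] and in communication rounds [7].

The closest menu construction is that of Mansour et al. [8]. They train one model for each point of a cover of the simplex, up to $(N/\varepsilon)^{N-1}$ in total, and let the target select. We show that conformity removes $N$ altogether. Clustered federated learning [9] and its few-for-many variant [10] fit a few models to given clients. Bounds for approximate Pareto sets are exponential in the number of objectives [11, 12]. Fair portfolios [13] cover families of symmetric objectives, which do not distinguish between subpopulations. Theorem 6(b) limits what interpolation of weights [14] can achieve in the worst case.

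For VC classes, a cover under a reference measure handles all distributions of bounded density [15]. Hopkins et al. [16] distinguish covering each hypothesis with high probability from covering all of them at once. Theorems 3(b) and 6(c) quantify a similar distinction for convex losses, where uniform convergence fails [17].

Our lower bound builds on Feldman's device of placing penalties on a random subset of a code [18]. We add hidden directions and subpopulations that force their use, so the bound applies to every learner. The resulting rate parallels the $d/\varepsilon$ term for empirical risk minimizers [18, 19], with $\kappa$ in place of $d$. The analysis of Algorithm 1 uses the perceptron argument [20] and counts subsequences as in sample compression [21].

Algorithm 2 adapts the potential argument of private multiplicative weights [22], which has been applied to convex optimization in [23, 24]. Its Gaussian sign queries come from one-bit compressed sensing [25]. In general, optimization from function values pays for the dimension [26]. Known ways around this assume a Hessian of low effective rank [27] or a low intrinsic dimension [28]. Theorem 4 instead uses a population to which the target conforms.

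## 7 Conclusions

Conformity is enough to personalize at a cost independent of the dimension and the population size. For convex losses, we determined up to constants the logarithm of the number of models, the number of training devices, and the number of bits needed at test time.

The results concern the deployment model of [1], in which the server supplies the model rather than the test device training its own. The constants are large, and we have not run experiments. It remains open how many training devices are needed to learn the non-convex menus of Theorem 5.

# Appendices

## A Menus for Convex Losses

**Proof of Property 2.** For (a), dominate a minimizer of $F_\pi$. For (b), dominate a minimizer of $F^{(\theta')}$ and use $\mathcal P_{\theta'}\subseteq\mathcal P_\theta$.

For (c), take $v$ with $D_\theta(v,u)\le\varepsilon$ and let $E=\{k:F_k(v)>F_k(u)+\varepsilon\}$. If $\alpha(E)\ge\theta$, then $\alpha(\cdot\mid E)\in\mathcal P_\theta$. This gives $D_\theta(v,u)>\varepsilon$, a contradiction. ∎

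**Lemma 7.** *Algorithm 1 outputs at most $2(30/\theta)^{1/\zeta^2}e^{2H}$ models. For each fixed $u\in W$, with probability at least $1-2e^{-H}$, some output $v$ satisfies $D_\theta(v,u)\le5\zeta$.*

**Proof.** *Counting.* Give the pair $(j,a)$ the weight $(\theta/4)^{4^j}e^{-\theta\tau_ja}$, and give a schedule the product of the weights of its pairs. We have
$$\sum_{a\ge1}e^{-\theta\tau_ja}\le\frac1{\theta\tau_j}\le\frac{4^j}\theta .$$
So all pairs together weigh at most $\sum_{j\ge0}4^{j-4^j}<1/2$, and all schedules together weigh at most $2$. By (1), an admissible schedule weighs at least $(\theta/(4e^2))^{1/\zeta^2}e^{-2H}$. The size bound follows from $4e^2<30$.

*A schedule for $u$.* Extend the sample to an infinite i.i.d. sequence and start from $v=\Pi_W(0)$, so that $\|v-u\|\le1$. At the current $v$, write $X_k=F_k(v)-F_k(u)$. Stop if
$$\alpha\{k:X_k>\gamma_j\}<\theta\tau_j\quad\text{for every level }j. \tag{2}$$
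Otherwise let $j$ be the smallest level violating (2). Advance to the next sampled device $k$ with $X_k>\gamma_j$, and let $a$ be the number of positions advanced. Record $(j,a)$ and move to $v'=\Pi_W(v-\gamma_j\nabla F_k(v))$. By convexity,
$$\|v'-u\|^2\le\|v-u\|^2-2\gamma_jX_k+\gamma_j^2\le\|v-u\|^2-4^j\zeta^2 .$$
The procedure therefore stops, and its schedule satisfies the first condition in (1).

*Accuracy.* At the final $v$, we have $X_k\le\|v-u\|\le1$. Since $\zeta+\gamma_0+\dots+\gamma_j=2^{j+1}\zeta$, it follows that
$$X_k\le\zeta+\sum_j\gamma_j\mathbf 1\{X_k>\gamma_j\}.$$
For $\pi\in\mathcal P_\theta$, condition (2) gives $\pi\{k:X_k>\gamma_j\}\le\tau_j\le4^{-j}+\zeta$. Using $\sum_j\gamma_j<2$, we obtain
$$\sum_k\pi_kX_k\le\zeta+\sum_j2^{-j}\zeta+\zeta\sum_j\gamma_j\le5\zeta .$$

*Admissibility.* Given the past, $a_t$ is geometric with success probability $p\ge\theta\tau_{j_t}$. For $0\le\lambda\le\theta\tau_{j_t}/2$,
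$$\mathbb E[e^{\lambda a_t}\mid\text{past}]=\frac p{e^{-\lambda}-1+p}\le\frac1{1-\lambda/p}\le\exp\Big(\frac{2\lambda}{\theta\tau_{j_t}}\Big).$$
There are at most $\zeta^{-2}$ steps. Hence, for any choice of $\lambda_t$ in this range that is determined by the past,
$$\mathbb E\exp\sum_t\Big(\lambda_ta_t-\frac{2\lambda_t}{\theta\tau_{j_t}}\Big)\le1 .$$
The sum in the exponent is thus at most $H$ with probability at least $1-e^{-H}$. We apply this twice.

- With $\lambda_t=\theta\zeta/2$, it gives $\frac{\theta\zeta}2\sum_ta_t\le\zeta\sum_t4^{j_t}+H\le\zeta^{-1}+H$. This implies the second condition in (1).
- With $\lambda_t=\theta\tau_{j_t}/2$, it gives $\frac\theta2\sum_t\tau_{j_t}a_t\le\zeta^{-2}+H$. This is the third condition.

When both hold, the final $v$ is an output of Algorithm 1. ∎

**Proof of Theorem 3.** (a) Let $M(\varepsilon)$ be the smallest size of an $\varepsilon$-dominating set. A Euclidean net of $W$ gives $M(\varepsilon)\le(3/\varepsilon)^d$. Put
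$$x(\varepsilon)=26\,\varepsilon^{-2}\log(30/\theta),$$
which exceeds $100$ for $\varepsilon\le1$.

Apply Lemma 7 with $\zeta=\varepsilon/5$ and $H=\log4$. One run outputs at most $32(30/\theta)^{25/\varepsilon^2}\le e^{x(\varepsilon)}$ models. It dominates any fixed model to within $\varepsilon$ with probability at least $1/2$.

Take $\lfloor\log_2M(\varepsilon)\rfloor+1$ independent runs. With positive probability, their union dominates every member of a smallest $\varepsilon$-dominating set. The triangle inequality for $D_\theta$ then gives
$$M(2\varepsilon)\le e^{x(\varepsilon)}\big(1+\log_2M(\varepsilon)\big).$$
Consequently, $M(\varepsilon)\le e^{8x(\varepsilon)}$ implies
$$M(2\varepsilon)\le e^{x(\varepsilon)}\big(1+12x(\varepsilon)\big)\le e^{2x(\varepsilon)}=e^{8x(2\varepsilon)}.$$

For $\varepsilon'=2^{-i}\varepsilon$ with $i$ large enough, depending on $d$, we have $(3/\varepsilon')^d\le e^{8x(\varepsilon')}$. Applying the implication $i$ times yields $M(\varepsilon)\le e^{8x(\varepsilon)}=(30/\theta)^{208/\varepsilon^2}$.

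(b) By (a), fix an $(\varepsilon/2)$-dominating set of at most $(30/\theta)^{832/\varepsilon^2}$ models. It does not depend on the sample. By Lemma 7 and a union bound, with probability at least $1-\delta$ the output dominates each of its members to within $5\zeta=\varepsilon/2$. The triangle inequality shows that the output is then $\varepsilon$-dominating. The bounds on $n$ and on the size follow by substituting $\zeta$ and $H$. ∎

## B One-Bit Tuning and Non-convex Menus

Define
$$\widehat G_t=\frac1\theta\sum_k\alpha_kp_{k,t}G_k(w_t),\qquad \Delta_t=\sum_k\pi_kG_k(w_t)-\widehat G_t,\qquad \mu_t=\frac1\theta\sum_k\alpha_kp_{k,t}.$$
The last coordinate of $\Delta_t$ is $1-\mu_t$, so $\mu_t\le1+\|\Delta_t\|$.

Let $\mathbb E_t$ denote expectation given the earlier rounds and $w_t$. The vector $\widetilde G_t$ is an average of $m$ independent vectors, each with mean $\widehat G_t$ and second moment at most $2\mu_t/\theta$. Therefore
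$$\mathbb E_t\|\widetilde G_t-\widehat G_t\|\le\eta\sqrt{\mu_t}\le\eta(1+\|\Delta_t\|). \tag{3}$$

**Lemma 8.** *Under the assumptions of Theorem 4(a), $\frac1T\sum_{t<T}\mathbb E\|\Delta_t\|\le16\eta$.*

**Proof.** Let $r_k=\theta\pi_k/\alpha_k\in[0,1]$, and consider the potential
$$\Phi_t=\frac1\theta\sum_k\alpha_k\big[\log(1+e^{U_{k,t}})-r_kU_{k,t}\big]\ge0 .$$
Since $\sum_k\alpha_kr_k=\theta$, its initial value is
$$\Phi_0=\log\frac1\theta+\frac{1-\theta}\theta\log\frac1{1-\theta}\le\log\frac e\theta .$$

In round $t$, the score of device $k$ changes by $x_k=\eta b_t\langle z_t,G_k(w_t)\rangle$. Its logarithmic term changes by $\log(1+p_{k,t}(e^{x_k}-1))\le p_{k,t}(e^{x_k}-1)$. Using $e^x-1-x\le2(\cosh x-1)$, we get
$$\Phi_{t+1}-\Phi_t\le-\eta b_t\langle z_t,\Delta_t\rangle+\frac2\theta\sum_k\alpha_kp_{k,t}(\cosh x_k-1). \tag{4}$$

The value of $\cosh x_k$ does not depend on the sign $b_t$. Since $\|G_k\|^2\le2$, we have $\mathbb E_t\cosh x_k\le e^{\eta^2}$. The last term of (4) therefore has conditional mean at most $3\eta^2\mu_t$.

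For the first term, note that $b_t$ is the sign of $\langle z_t,\Delta_t\rangle+\xi_t$, where
$$\xi_t=\langle z_t,\widehat G_t-\widetilde G_t\rangle+e_t$$
and $e_t$ is the error of the finite difference. Smoothness gives $|e_t|\le Lh\|z_t'\|^2/2$, so $\mathbb E_t|e_t|\le\eta/2$. The minibatch variant of Section 4 adds at most $\eta/2$ to this bound. As $z_t$ is independent of $\widetilde G_t$, inequality (3) gives $\mathbb E_t|\xi_t|\le\eta(2+\|\Delta_t\|)$ in either case.

Now $b_t\langle z_t,\Delta_t\rangle\ge|\langle z_t,\Delta_t\rangle|-2|\xi_t|$, and a standard Gaussian has mean absolute value above $3/4$. Substituting in (4),
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\eta\big[(\tfrac34-5\eta)\|\Delta_t\|-7\eta\big]\le-\eta\big[\tfrac12\|\Delta_t\|-7\eta\big].$$
Summing over $t$ bounds the average of $\mathbb E\|\Delta_t\|$ by $14\eta+2\Phi_0/(\eta T)\le16\eta$. ∎

**Proof of Theorem 4.** (a) The gradient $\nabla F_\pi(w_t)$ lies in the unit ball, so the projection in step 5 does not increase the error. Thus
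$$E_t:=\|g_t-\nabla F_\pi(w_t)\|\le\|\Delta_t\|+\|\widetilde G_t-\widehat G_t\|.$$
By Lemma 8 and (3), the average of $\mathbb EE_t$ is at most $16\eta+\eta(1+16\eta)\le18\eta$.

(b) Let $u$ minimize $F_\pi$ on $W$. Telescoping $\|w_t-u\|^2$ and using $T\ge\eta^{-2}$ gives
$$\sum_{t<T}\langle g_t,w_t-u\rangle\le\frac1{2\eta}+\frac{\eta T}2\le\eta T .$$
By convexity, $F_\pi(w_t)-F_\pi(u)\le\langle g_t,w_t-u\rangle+2E_t$. Hence $\mathbb EF_\pi(\bar w)-F_\pi(u)\le37\eta\le\varepsilon$.

(c) Smoothness gives
$$F_\pi(w_{t+1})\le F_\pi(w_t)-\frac\eta L\big(\|\nabla F_\pi(w_t)\|-2E_t\big)+\frac{\eta^2}{2L},$$
and this also holds when $g_t=0$. Summing bounds the average expected gradient norm by $\eta+36\eta+\eta/2\le\varepsilon$. ∎

We use the following case of Pinelis's inequality [29, Theorem 3.5]. If $Y_1,\dots,Y_r$ are independent centered vectors in a Euclidean space and $\|Y_i\|\le2$, then
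$$\mathbb P\Big(\Big\|\frac1r\sum_iY_i\Big\|>\eta\Big)\le2e^{-r\eta^2/8}. \tag{5}$$

**Proof of Theorem 5.** *A random list for one mixture.* Let $T=\lceil\eta^{-2}\log(e/\theta)\rceil$, so that $T\ge1600$. In Algorithm 2, choose $w_t\in W$ with
$$\operatorname{dist}(-\nabla\widehat F_t(w_t),N_W(w_t))\le\eta,\qquad \widehat F_t=\frac1\theta\sum_k\alpha_kp_{k,t}F_k .$$
The function $\widehat F_t$ is smooth and bounded below on $W$, so projected gradient descent from $\Pi_W(0)$ reaches such a point. We take the first one.

Then $\Gamma_\pi(w_t)\le\eta+\|\Delta_t\|$. By Lemma 8, $\mathbb E\min_t\Gamma_\pi(w_t)\le17\eta$.

Once the Gaussians are fixed, $w_t$ is a function of $b_0,\dots,b_{t-1}$. Let $\mathcal L$ collect these models over all bit strings and all $t<T$. This random list has fewer than $2^T$ members, and its law does not depend on $\pi$. By Markov's inequality,
$$\mathbb P\big(\min_{\mathcal L}\Gamma_\pi\le34\eta\big)\ge\tfrac12\quad\text{for each }\pi\in\mathcal P_\theta. \tag{6}$$

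*All mixtures at once.* Let $r=\lceil16(T+2)/\eta^2\rceil$. For a tuple $\mathbf k\in[N]^r$, write $\Gamma_{\mathbf k}$ for $\Gamma$ under the empirical distribution of $\mathbf k$. Call $\mathbf k$ *easy* if
$$\mathbb P\big(\min_{\mathcal L}\Gamma_{\mathbf k}\le35\eta\big)\ge\tfrac14 .$$

Let $\mathcal M$ be the union of $J=2^T$ independent copies of $\mathcal L$. Call $\mathbf k$ *missed* if it is easy and $\min_{\mathcal M}\Gamma_{\mathbf k}>35\eta$. Each tuple is missed with probability at most $(3/4)^J$. We may therefore fix $\mathcal M$ so that the missed tuples have $\alpha^{\otimes r}$-measure at most $(3/4)^J$. Its size is at most $4^T=e^{O(\kappa)}$.

Now take any $\pi\in\mathcal P_\theta$ and draw $\mathbf k\sim\pi^{\otimes r}$. Call $\mathbf k$ *accurate at $w$* if its empirical gradient at $w$ is within $\eta$ of $\nabla F_\pi(w)$. In that case $|\Gamma_{\mathbf k}(w)-\Gamma_\pi(w)|\le\eta$. By (5), accuracy fails at a fixed $w$ with probability at most $\beta=2e^{-2T-4}$. We bound three bad events.

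1. *The tuple is not easy.* By (6), it must then be inaccurate somewhere on an independent copy of $\mathcal L$ with conditional probability above $1/4$. By Markov's inequality, this has probability at most $4\cdot2^T\beta$.
2. *The tuple is inaccurate somewhere on $\mathcal M$.* This has probability at most $4^T\beta$.
3. *The tuple is missed.* Since $\pi\le\alpha/\theta$, this has probability at most $\theta^{-r}(3/4)^J$. That is below $1/2$, because $r\log(1/\theta)\le17T(T+2)$ while $J=2^T$.

The first two probabilities sum to at most $4e^{-4}<1/2$, so some tuple avoids all three events. For that tuple, there is $w\in\mathcal M$ with $\Gamma_\pi(w)\le\Gamma_{\mathbf k}(w)+\eta\le36\eta\le\varepsilon$. ∎

## C Proofs of the Lower Bounds

**Codes.** Associate with a word $s\in[Q]^\ell$ the unit vector $x^s=\ell^{-1/2}\sum_ie_{i,s_i}\in\mathbb R^{\ell Q}$. The inner product of two such vectors is the fraction of positions where the words agree.

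For $1/Q<\beta<1$, greedy selection and the Chernoff bound give at least $\exp(\ell\,\mathrm{kl}(\beta\|1/Q))$ words with pairwise inner products below $\beta$. Here $\mathrm{kl}$ is the binary relative entropy. We use this twice.

First, set
$$\ell=\lfloor(128\varepsilon)^{-2}\rfloor,\qquad Q=\lfloor1/\theta\rfloor,\qquad \lambda=10^4\varepsilon\le1,\qquad \rho=\theta\lambda\le\tfrac12,$$
and take $\beta=3/4$. We have $\mathrm{kl}(\frac34\|\frac12)>0.13$, and $\mathrm{kl}(\frac34\|\frac1Q)\ge\frac34\log Q-0.57$ for $Q\ge3$. In both cases the value is at least $\frac16\log Q$. This gives a code $\mathcal S$ with
$$\log|\mathcal S|\ge\tfrac\ell6\log Q=\Omega(\kappa),\qquad \langle x^s,x^{s'}\rangle<\tfrac34\quad(s\ne s').$$
Since $\ell>6000$, we also have $|\mathcal S|\ge2^{1000}$.

Second, take alphabet size $16$ and $\beta=1/8$. For any $K\ge2$, this gives a set $\mathcal V$ of at least $K$ unit vectors with nonnegative entries, in dimension $O(\log K)$. The sum of two distinct members has norm below $3/2$. Hence:

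(∗) If $\|y\|\le1$, then $\langle v,y\rangle\ge3/4$ for at most one $v\in\mathcal V$.

**The Population.** Let $(y^s)_{s\in\mathcal S}$ be unit vectors with nonnegative entries, to be chosen later. Put
$$W=\{(x,y):\|x\|\le1,\ \|y\|\le1\},\qquad C_s=\{(x,y):\langle x^s,x\rangle-\tfrac14\langle y^s,y\rangle\le\tfrac34\}.$$
Each point $(x^s,y^s)$ belongs to $C_{s'}$ for all $s'\in\mathcal S$.

Let $\psi(t)=t^2/2$ on $[0,1]$ and $\psi(t)=t-1/2$ for $t>1$. There are two kinds of devices.

- A *linear* device $(i,j)\in[\ell]\times[Q]$ has weight $1/(2\ell Q)$ and loss $-x_{ij}$.
- A *penalty* device $A\subseteq\mathcal S$ has weight $\frac12\rho^{|A|}(1-\rho)^{|\mathcal S|-|A|}$ and loss $\psi(\operatorname{dist}(w,\bigcap_{s\in A}C_s))$, where $w=(x,y)$. The empty intersection is the whole space.

A penalty loss is the Moreau envelope of the distance to a convex set. All losses are therefore convex, $1$-Lipschitz and $1$-smooth.

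The set $W$ has radius $\sqrt2$. Replacing it by $W/\sqrt2$, and each $F_k$ by $F_k(\sqrt2\,\cdot)/\sqrt2$, gives a normalized instance that is $2$-smooth. We keep the original coordinates, in which a serving model has excess loss at most $\sqrt2\,\varepsilon\le2\varepsilon$.

For $s\in\mathcal S$, define a mixture $\pi^s$ as follows. It gives mass $1/(2\ell)$ to each linear device $(i,s_i)$, and none to the other linear devices. It multiplies the weight of a penalty device $A$ by $\lambda/\rho$ if $s\in A$, and by $(1-\lambda)/(1-\rho)$ otherwise. Its total mass is $1$, and its ratio to $\alpha$ is at most $1/\theta$. Thus $\pi^s\in\mathcal P_\theta$.

**Lemma 9.** *If $w=(x,y)\in W$ serves $\pi^s$, then $\langle y^s,y\rangle\ge3/4$.*

**Proof.** The linear devices contribute $-\langle x^s,x\rangle/(2\sqrt\ell)$ to $F_{\pi^s}$. The penalties are nonnegative and all vanish at $(x^s,y^s)$, so this point is optimal. The penalty devices with $s\in A$ have mass $\lambda/2$ under $\pi^s$. Therefore
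$$2\varepsilon\ge F_{\pi^s}(w)-\min_WF_{\pi^s}\ge\frac{1-\langle x^s,x\rangle}{2\sqrt\ell}+\frac\lambda2\,\psi(\operatorname{dist}(w,C_s)).$$

Both terms on the right are nonnegative, and $1/(2\sqrt\ell)\ge64\varepsilon$. So $\langle x^s,x\rangle\ge31/32$.

Suppose $\langle y^s,y\rangle<3/4$. Then $w$ violates the inequality defining $C_s$ by more than $1/32$. The normal vector has length $\sqrt{17}/4$, so $\operatorname{dist}(w,C_s)>1/33$. The second term then exceeds $10^4\varepsilon/(4\cdot33^2)>2\varepsilon$, a contradiction. ∎

**Proof of Theorem 6.** (a) Take $|\mathcal V|\ge|\mathcal S|$, and let the $y^s$ be distinct members of $\mathcal V$. The dimension is $O(\ell Q)$. By Lemma 9 and (∗), no model serves two of the mixtures $\pi^s$. A menu thus has at least $|\mathcal S|$ members.

Suppose the test device sends at most $t$ bits. For fixed server and public randomness, the server has fewer than $2^{t+1}$ possible outputs. For uniform $s$, it succeeds with probability at most $2^{t+1}/|\mathcal S|$. Hence $t\ge\log_2|\mathcal S|-2=\Omega(\kappa)$.

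(b) Here $\ell Q\le d/2$. Restrict $\mathcal S$ to $K=\min\{|\mathcal S|,d-\ell Q\}$ words, and let the $y^s$ be distinct coordinate vectors of $\mathbb R^{d-\ell Q}$.

Let $P$ be the orthogonal projection onto a subspace containing a menu. By Lemma 9, for each $s$ this subspace contains a vector of norm at most $\sqrt2$ whose inner product with $(0,y^s)$ is at least $3/4$. So $\|P(0,y^s)\|^2\ge9/32$. These $K$ vectors $(0,y^s)$ are orthonormal, and hence
$$\operatorname{tr}P\ge\tfrac9{32}K\ge\tfrac18\min\{d,e^{c\kappa}\}.$$

(c) Take $|\mathcal V|\ge4M$, and draw the $y^s$ independently and uniformly from $\mathcal V$. The dimension is $O(\ell Q+\log M)$. The learner may know everything except these vectors. Suppose
$$n\le\frac{\log|\mathcal S|}{4\rho},$$
where the right side is $\Omega(\kappa/(\theta\varepsilon))$.

Call $s$ *unseen* if it belongs to no sampled set $A$. Given the number of penalty devices sampled, the words are unseen independently. Each is unseen with probability at least
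$$(1-\rho)^n\ge e^{-2\rho n}\ge|\mathcal S|^{-1/2}.$$
So an unseen word exists except with probability at most $\exp(-|\mathcal S|^{1/2})<1/4$.

Let $s$ be the first unseen word in a fixed order. No sampled loss depends on $y^s$. Given the sample and the learner's output, $y^s$ is therefore still uniform on $\mathcal V$. By Lemma 9 and (∗), the output serves $\pi^s$ with probability at most $M/|\mathcal V|\le1/4$.

Averaged over the vectors $(y^s)$, the output is a menu with probability less than $1/2$. The same then holds for some fixed choice of these vectors. ∎
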